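# Exact Asymptotics of Continuous Bayes for Non-i.i.d. Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Hutter bounded the relative entropy between a dependent, non-stationary source and a Bayesian mixture over a $d$-dimensional class. We lower their bound by $d/2$ and prove a matching lower bound, so recovering the exact formula of Clarke and Barron. The hypotheses on the class concern only Hellinger affinities between pairs of sources. For regular classes the main hypothesis is also necessary, in the sense of convergence in measure.

## 1 Introduction

We sharpen the result of Lattimore and Hutter [LH14] on the relative entropy between a source and a Bayesian mixture. This quantity is the expected extra code length, or cumulative log loss, incurred by using the mixture instead of the unknown source.

Let $\mathcal M=\{P_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ be a class of measures on infinite sequences and let $M$ be the mixture with prior density $w$. Write $D_n=D(P^n_{\theta_\circ}\Vert M^n)$ for the relative entropy on the first $n$ symbols. Suppose the functions $f_n(\theta)=\frac1nD(P^n_{\theta_\circ}\Vert P^n_\theta)$ have equicontinuous Hessians at $\theta_\circ$, whose values $\bar J_n$ there have bounded inverses. Theorem 1 of [LH14] then gives
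$$D_n\le\ln\frac1{w(\theta_\circ)}+\frac d2\ln\frac n{2\pi}+\frac12\ln\det\bar J_n+o(1).$$
For smooth i.i.d. sources, Clarke and Barron [CB90] proved the exact formula
$$D_n=\ln\frac1{w(\theta_\circ)}+\frac d2\ln\frac n{2\pi e}+\frac12\ln\det\bar J_n+o(1),\tag{1}$$
and they later found the minimax redundancy [CB94]. Atteson [Att99] treated homogeneous Markov chains. Efroimovich's inequality [Efr79] gives an upper bound with the constant $2\pi e$ after averaging over a smooth prior. Takeuchi and Barron [TB24] studied worst-case regret, for which $2\pi$ is the right constant, in families that include some non-i.i.d. ones.

Our main contribution is a proof of (1) with no assumption of independence, stationarity or mixing. We place the quadratic approximation on the Bhattacharyya distance between two nearby sources, instead of on $f_n$. Some change of hypothesis is unavoidable, since we exhibit a smooth class that meets all the assumptions of [LH14] and attains their bound.

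The main difficulty is that the missing $d/2$ is half the mean of a limiting $\chi^2_d$ variable, and no central limit theorem is available for a general source. We show that pairwise Hellinger affinities by themselves force local asymptotic normality. To our knowledge this is new. The subsequent Laplace approximation follows the method of Ibragimov and Has'minskii [IH81].

Notation is fixed in Section 2, and the theorems and applications are in Sections 3 and 4. Sections 5–7 contain the proofs, and Section 8 gives examples that limit how far the assumptions can be weakened.

## 2 Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm and $\|f\|_p$ for the $L^p$ norm. The differential entropy of a density $f$ is $\operatorname{Ent}(f)=-\int f\ln f$. Constants never depend on $n$, and bounds involving $n$ are required only for large $n$.

**Parameterised families and Bayes.** The law $P^n_\theta$ of the first $n$ symbols $\omega_{1:n}$ has a jointly measurable density $p^n_\theta$ with respect to a $\sigma$-finite measure $\nu^n$. The mixture $M^n$ has density $m^n=\int w(\theta)p^n_\theta\,d\theta$. The true parameter $\theta_\circ$ is an interior point of $\Theta$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to $P_{\theta_\circ}$.

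**Distances.** The Hellinger affinity and Hellinger distance are
$$A_n(\theta,\theta')=\int\sqrt{p^n_\theta p^n_{\theta'}}\,d\nu^n,\qquad H_n(\theta,\theta')=\Big\|\sqrt{p^n_\theta}-\sqrt{p^n_{\theta'}}\Big\|_2 ,$$
and $-\ln A_n$ is the Bhattacharyya distance. We use the standard facts
$$H_n^2=2-2A_n\le-2\ln A_n\le D(P^n_\theta\Vert P^n_{\theta'}),\qquad\|p^n_\theta-p^n_{\theta'}\|_1\le2H_n .$$
For $0<\alpha<1$, the Rényi divergence $R_\alpha(P\Vert Q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$ is at most $D(P\Vert Q)$.

**Local coordinates.** Let $\Gamma_n$ be positive definite matrices. Usually $\Gamma_n$ is $n$ times the mean Fisher information. Suppressing $n$ in the first symbol, put
$$\theta_h=\theta_\circ+\Gamma_n^{-1/2}h,\qquad Z_n(h)=\frac{p^n_{\theta_h}}{p^n_{\theta_\circ}},\qquad L_n=\ln\frac1{w(\theta_\circ)}+\frac12\ln\det\frac{\Gamma_n}{2\pi}.$$
When $\Gamma_n=n\bar J_n$, the bound of [LH14] reads $D_n\le L_n+o(1)$, and (1) reads $D_n=L_n-d/2+o(1)$.

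## 3 Main Theorems

**Theorem 1.** *Assume that:*

- *(a) $w$ is continuous and positive at $\theta_\circ$.*
- *(b) $\|\Gamma_n^{-1}\|\to0$.*
- *(c) For some $C,\gamma>0$ we have $H_n(\theta_\circ,\theta_h)\le C|h|^\gamma$ whenever $|h|\le1$.*
- *(d) $A_n(\theta_h,\theta_{h'})\to e^{-|h-h'|^2/8}$ for all $h,h'\in\mathbb R^d$.*

*Then*
$$\limsup_{n\to\infty}\left(D_n-\frac12\ln\det\frac{\Gamma_n}{2\pi e}\right)\le\ln\frac1{w(\theta_\circ)}.$$
*The same bound holds with $2\pi$ in place of $2\pi e$ if (d) is replaced by*

- *(d′) $\limsup_nR_\alpha(P^n_{\theta_\circ}\Vert P^n_{\theta_h})\le|h|^2/2$ for all $h\in\mathbb R^d$ and $0<\alpha<1$.*

The last assertion contains Theorem 1 of [LH14]. Indeed, take $\Gamma_n=n\bar J_n$. Under their assumptions, Taylor's theorem gives $D(P^n_{\theta_\circ}\Vert P^n_{\theta_h})=(\frac12+o(1))|h|^2$ uniformly on bounded sets, so (b), (c) and (d′) hold. Their bound is vacuous if $w(\theta_\circ)=0$.

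For a lower bound, distant parameters must be distinguishable from $\theta_\circ$. This too can be expressed through affinities.

**Theorem 2.** *Assume (a)–(d) and that $w$ is bounded. Assume also that, whenever $w(\theta_h)$ and $w(\theta_{h'})$ are positive:*

- *(e) $H_n(\theta_h,\theta_{h'})\le C|h-h'|^\gamma$.*
- *(f) $A_n(\theta_\circ,\theta_h)\le C_N|h|^{-N}$ for every $N>0$, with suitable constants $C_N$.*

*Then*
$$D_n=\ln\frac1{w(\theta_\circ)}+\frac12\ln\det\frac{\Gamma_n}{2\pi e}+o(1).$$
*Moreover, there are statistics $S_n$ converging in law to $\mathcal N(0,I)$ such that*
$$\mathbb E\left|\ln\frac{p^n_{\theta_\circ}}{m^n}-L_n+\frac12|S_n|^2\right|\to0 .$$

The term $\frac12|S_n|^2$ is the gain in log likelihood from moving to the best nearby parameter. Its limiting distribution comes from the next theorem, which applies to arbitrary sequences of statistical models.

**Theorem 3.** *For each $n$, let $q_{n,h}$, $h\in\mathbb R^d$, be probability densities on a common measure space. Each $q_{n,h}$ need only be defined for $n$ large, depending on $h$. The following are equivalent.*

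1. *$\int\sqrt{q_{n,h}q_{n,h'}}\to e^{-|h-h'|^2/8}$ for all $h,h'$.*
2. *There are statistics $S_n$ which, under $q_{n,0}$, converge in law to $\mathcal N(0,I)$ and satisfy, for every $h$,*
$$\ln\frac{q_{n,h}}{q_{n,0}}-h^\top S_n+\frac12|h|^2\to0\quad\text{in probability.}$$

Statement 2 is Le Cam's local asymptotic normality, and it is classical that it implies statement 1. The classical criterion in the other direction uses the full Hellinger transforms $\int\prod_iq_{n,h_i}^{\alpha_i}$, for all finite sets of parameters and all weights [LeC86]. Theorem 3 says that two parameters and equal weights suffice. The idea of using $-8\ln A_n$ in place of the Fisher quadratic form is also due to Le Cam [LeC90].

For the last two results we vary the true parameter. Suppose $\Theta$ is open and $\theta\mapsto\sqrt{p^n_\theta}$ is continuously differentiable as a map into $L^2(\nu^n)$. The mean Fisher information is
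$$J_n(\theta)_{ij}=\frac4n\int\partial_i\sqrt{p^n_\theta}\;\partial_j\sqrt{p^n_\theta}\,d\nu^n .$$
It agrees with $\bar J_n$ under the usual conditions, for example for smooth positive probabilities on a finite alphabet. We call $\mathcal M$ *regular* if, on each compact subset of $\Theta$:

- the functions $J_n$ are equicontinuous, with eigenvalues bounded away from $0$ and $\infty$;
- $A_n(\theta,\theta')\le e^{-cn|\theta-\theta'|^2}$ for some $c>0$.

With $\delta_n(\theta)=(nJ_n(\theta))^{-1/2}$, the errors in (1) and in (d) at the parameter $\theta$ are
$$\begin{aligned}\Delta_n(\theta)&=D(P^n_\theta\Vert M^n)-\ln\frac1{w(\theta)}-\frac12\ln\det\frac{nJ_n(\theta)}{2\pi e},\\ \rho_n(\theta;h,h')&=\left|A_n\big(\theta+\delta_n(\theta)h,\ \theta+\delta_n(\theta)h'\big)-e^{-|h-h'|^2/8}\right|.\end{aligned}$$

**Theorem 4.** *Let $\mathcal M$ be regular. Let $w$ be bounded, compactly supported in $\Theta$, and continuous and positive on an open set $U$. Then $\Delta_n\to0$ in Lebesgue measure on $U$ if and only if $\rho_n(\cdot\,;h,h')\to0$ in Lebesgue measure on $U$ for all $h,h'$.*

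**Theorem 5.** *Let $\mathcal M$ be regular and suppose $\rho_n(\cdot\,;h,h')\to0$ locally uniformly for all $h,h'$. For every compact $K\subset\Theta$ of positive measure,*
$$\inf_Q\sup_{\theta\in K}D(P^n_\theta\Vert Q)=\frac d2\ln\frac n{2\pi e}+\ln\int_K\sqrt{\det J_n(\theta)}\,d\theta+o(1),$$
*where the infimum is over all distributions of $\omega_{1:n}$.*

## 4 Applications

The following criterion is the counterpart of the equicontinuity condition in [LH14].

**Lemma 6.** *Suppose $b_n(\theta,\theta')=-\frac4n\ln A_n(\theta,\theta')$ is twice continuously differentiable in $\theta'$ on a fixed neighbourhood of $(\theta_\circ,\theta_\circ)$. Suppose these Hessians are equicontinuous at $(\theta_\circ,\theta_\circ)$, and that their values $I_n$ there have bounded inverses. Then (b)–(d) hold with $\Gamma_n=nI_n$. If (a) holds, then for every sufficiently small ball $U$ about $\theta_\circ$,*
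$$D_n=L_n-\frac d2+\mathbb E\ln W(U\mid\omega_{1:n})+o(1),$$
*where $W(U\mid\omega_{1:n})$ is the posterior probability of $U$.*

*Proof.* The function $b_n(\theta,\cdot)$ attains its minimum value zero at $\theta$. By Taylor's theorem and the bound on $I_n^{-1}$,
$$-\ln A_n(\theta_h,\theta_{h'})=\left(\tfrac18+\varepsilon\right)|h-h'|^2,$$
where $\varepsilon\to0$ uniformly in $n$ as $\theta_h,\theta_{h'}\to\theta_\circ$. This gives (c) and (d), and (b) is immediate. It also gives (e) and (f) for the prior conditioned on a small ball $U$. Apply Theorem 2 to that prior, whose mixture density is $m^n\,W(U\mid\omega_{1:n})/\int_Uw$. ∎

If $\sqrt{p^n_\theta}$ is differentiable in $L^2$, then $I_n=J_n(\theta_\circ)$, because $H_n^2=2-2A_n$. In the examples below local asymptotic normality could also be proved by model-specific arguments. They are included to show how the hypotheses are checked.

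**Markov models.** Consider a chain on a finite alphabet, with known initial state, whose transition matrices $\pi_{t,\theta}$ depend arbitrarily on the time $t$. Assume the following on compact parameter sets, uniformly in $t$:

- $\ln\pi_{t,\theta}(j,k)$ and its first three derivatives in $\theta$ are continuous and bounded;
- $\|\pi_{t,\theta}-\pi_{t,\theta'}\|\ge c|\theta-\theta'|$.

Put $r_t(j,k)=\sqrt{\pi_{t,\theta}(j,k)\pi_{t,\theta'}(j,k)}$, which is at least some $\varepsilon>0$. Then $A_n=\sum_kx_n(k)$, where $x_t=x_{t-1}r_t$ and $x_0$ is the indicator of the initial state.

For $t\ge1$, regard $y_t=\ln x_t$ modulo constant vectors, with norm $\max-\min$. The derivative of $y_t$ with respect to $y_{t-1}$ is a stochastic matrix whose rows all dominate $\varepsilon x_{t-1}/A_{t-1}$. It therefore has norm at most $1-\varepsilon$. The other partial derivatives of the recursion up to order three are bounded. By induction on the order, the first three derivatives of $y_t$ in $(\theta,\theta')$ are bounded uniformly in $t$. The same follows for $\ln(A_t/A_{t-1})$, and hence for $b_n$.

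The entries of $x_t/A_t$ are at least $\varepsilon$ for $t\ge1$, so $A_{t+1}/A_t\le1-c'|\theta-\theta'|^2$. Thus the class is regular and $\rho_n\to0$ locally uniformly. Theorem 5 applies, and (1) holds for every bounded, compactly supported prior satisfying (a). The matrices $J_n$ need not converge.

**Gaussian processes.** Let $P_\theta$ be a centred Gaussian process with non-degenerate covariance $\Sigma_\theta=\sum_i\theta_iK_i$, where $\theta\in(0,\infty)^d$ and the $K_i$ are arbitrary covariance kernels. On the first $n$ coordinates,
$$-\ln A_n=\tfrac12\ln\det\Sigma_{(\theta+\theta')/2}-\tfrac14\ln\det\Sigma_\theta-\tfrac14\ln\det\Sigma_{\theta'}.$$
The derivatives of $\ln\det\Sigma_\theta$ are sums of traces of products of the matrices $\Sigma_\theta^{-1/2}K_i\Sigma_\theta^{-1/2}$, which have norm at most $1/\theta_i$. The third derivatives of $b_n$ are therefore locally bounded, and Lemma 6 applies whenever $J_n(\theta_\circ)^{-1}$ is bounded.

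**Linear basis function regression.** Let $y_t=\theta^\top\Phi(x_t)+\xi_t$, with fixed inputs and bounded $\Phi$. Suppose the noise is i.i.d. with a density $\varphi$ such that $\sqrt\varphi$ has a weak derivative in $L^2$. Put
$$\iota=4\|(\sqrt\varphi)'\|_2^2,\qquad\Gamma_n=\iota\sum_{t\le n}\Phi(x_t)\Phi(x_t)^\top.$$
The Bhattacharyya distance between $\varphi$ and its shift by $s$ is $(1+o(1))\iota s^2/8$ as $s\to0$, and is at least $cs^2$ on bounded intervals. The squared Hellinger distance is at most $\iota s^2/4$. Summing over $t$ shows that (b) implies (c)–(f) when $w$ is bounded with bounded support. So, given (a), Theorem 2 applies however slowly the smallest eigenvalue of $\Gamma_n$ diverges.

## 5 Proof of Theorem 3

In a Gaussian location family, the geometric mean of two densities is proportional to the density at the midpoint. The key lemma derives this identity from the affinities.

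**Lemma 7.** *Under statement 1 of Theorem 3, for all $h,h'$,*
$$\left\|\sqrt{q_{n,h}q_{n,h'}}-e^{-|h-h'|^2/8}\,q_{n,(h+h')/2}\right\|_1\to0 .$$

The proof rests on Hardy's uncertainty principle. A related use of that principle shows that Gaussians are extremal among non-negative positive definite functions [JMR09, Proposition 4.1]. The kernels here need not be translation invariant, so we transfer them to a fixed Hilbert space in which they extend analytically.

*Proof.* We may assume $h=u+\tau z_0$ and $h'=u-\tau z_0$, with $z_0$ a unit vector and $\tau>0$. For real $s$ put $\psi_{n,s}=\sqrt{q_{n,u+sz_0}}$. Define
$$\sigma_n=\operatorname{sign}\left(\psi_{n,\tau}\psi_{n,-\tau}-e^{-\tau^2/2}\psi_{n,0}^2\right),\qquad k_n(s,t)=\int\sigma_n\psi_{n,s}\psi_{n,t}.$$
The norm in the lemma equals $k_n(\tau,-\tau)-e^{-\tau^2/2}k_n(0,0)$. Since $|k_n|\le1$, every subsequence has a further subsequence along which $k_n(s,t)\to k(s,t)$ for all $s,t\in\tau\mathbb Q$. It suffices to prove that
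$$k(\tau,-\tau)=e^{-\tau^2/2}k(0,0).\tag{2}$$

For complex $z$ let $g_z(x)=(2\pi)^{-1/4}e^{-(x-z)^2/4}$. The map $z\mapsto g_z$ is entire with values in $L^2(\mathbb R)$, and
$$\|g_z\|_2=e^{(\operatorname{Im}z)^2/4},\qquad\int g_sg_t\,dx=e^{-(s-t)^2/8}\quad(s,t\in\mathbb R).$$
By hypothesis, the Gram matrices of the $\psi_{n,s}$ converge to those of the $g_s$. For finitely many complex $\alpha_i,\beta_j$ and $s_i,t_j\in\tau\mathbb Q$, Cauchy–Schwarz therefore gives
$$\Big|\sum_{i,j}\alpha_i\beta_jk(s_i,t_j)\Big|\le\lim_n\Big\|\sum_i\alpha_i\psi_{n,s_i}\Big\|_2\Big\|\sum_j\beta_j\psi_{n,t_j}\Big\|_2=\Big\|\sum_i\alpha_ig_{s_i}\Big\|_2\Big\|\sum_j\beta_jg_{t_j}\Big\|_2 .$$
Hence $\Lambda(g_s,g_t)=k(s,t)$ defines a complex bilinear form of norm at most one on the span of these vectors. Extend it to the closed span by continuity, and to $L^2(\mathbb R)$ by orthogonal projection. Then $F(z)=\Lambda(g_z,g_{-z})$ is entire and
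$$|F(z)|\le e^{(\operatorname{Im}z)^2/2}.$$
Because the $\psi_{n,s}$ are non-negative, for $t\in\tau\mathbb Q$ we also have
$$|F(t)|\le\lim_n\int\psi_{n,t}\psi_{n,-t}=e^{-t^2/2}.$$
This extends to all real $t$ by continuity. Lemma 11 in the Appendix gives $F(z)=F(0)e^{-z^2/2}$, which proves (2). ∎

*Proof of Theorem 3.* We work under $q_{n,0}$ and write $Z_n(h)=q_{n,h}/q_{n,0}$. Note that $\mathbb EZ_n(h)\le1$.

Assume statement 1. Lemma 7 gives
$$\sqrt{Z_n(h)Z_n(h')}-e^{-|h-h'|^2/8}Z_n\big(\tfrac{h+h'}2\big)=o_P(1).\tag{3}$$
Taking $h'=-h$ shows that $Z_n(h)Z_n(-h)\to e^{-|h|^2}$ in probability. Both factors are bounded in probability, so $\ln Z_n(h)$ is bounded in probability. Put $\ell_n(h)=\ln Z_n(h)+|h|^2/2$, with $\ell_n(h)=0$ on the asymptotically negligible event $Z_n(h)=0$. We may now take logarithms of the two terms in (3), obtaining
$$\ell_n(h)+\ell_n(h')=2\ell_n\big(\tfrac{h+h'}2\big)+o_P(1).$$
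Apply this to the pairs $(h,h')$ and $(h+h',0)$. Since $\ell_n(0)=0$,
$$\ell_n(h+h')=\ell_n(h)+\ell_n(h')+o_P(1).$$
Let $S_n$ be the vector of values of $\ell_n$ at the standard basis vectors. It is bounded in probability, and $\ell_n(h)=h^\top S_n+o_P(1)$ for every $h\in\mathbb Q^d$.

For general $h$, choose $r$ with $h-r\in\mathbb Q^d$. Then
$$\ell_n(h)-h^\top S_n=\ell_n(r)-r^\top S_n+o_P(1),$$
while
$$\limsup_n\mathbb E\big(\sqrt{Z_n(r)}-1\big)^2\le2-2e^{-|r|^2/8}.$$
Letting $r\to0$ proves the expansion for $h$.

Let $S$ be any subsequential limit in law of $S_n$. The variables $\sqrt{Z_n(h)}$ are bounded in $L^2$, so
$$\mathbb Ee^{h^\top S/2-|h|^2/4}=\lim_n\mathbb E\sqrt{Z_n(h)}=e^{-|h|^2/8}.$$
Thus $S$ has the moment generating function of $\mathcal N(0,I)$, which proves statement 2.

Conversely, assume statement 2. Then $Z_n(h)$ converges in law to a variable of mean one, and $\mathbb EZ_n(h)\le1$. It follows that
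$$\mathbb EZ_n(h)\to1\quad\text{and}\quad(Z_n(h))_n\text{ is uniformly integrable.}\tag{4}$$
By (4) and Cauchy–Schwarz, the set $\{q_{n,0}=0\}$ contributes $o(1)$ to the affinity. The remaining part is $\mathbb E\sqrt{Z_n(h)Z_n(h')}$, which converges to
$$\mathbb Ee^{(h+h')^\top S/2-(|h|^2+|h'|^2)/4}=e^{-|h-h'|^2/8}.\qquad∎$$

## 6 Proof of Theorems 1 and 2

Put $X_n=L_n-\ln(p^n_{\theta_\circ}/m^n)$, so that $D_n=L_n-\mathbb EX_n$. Let $\mathcal H_n=\{h:\theta_h\in\Theta,\ w(\theta_h)>0\}$. A change of variables gives
$$(2\pi)^{d/2}e^{X_n}=\int_{\mathcal H_n}\frac{w(\theta_h)}{w(\theta_\circ)}Z_n(h)\,dh.\tag{5}$$
We split the integral at radius $r$ and define
$$Y_n(r)=\int_{|h|\le r}Z_n(h)\,dh,\qquad T_n(r)=\int_{\mathcal H_n\cap\{|h|>r\}}Z_n(h)\,dh,\qquad G_r(s)=\int_{|h|\le r}e^{h^\top s-|h|^2/2}\,dh.$$
Lemmas 8 and 10 adapt arguments from [IH81, §I.5].

**Lemma 8.** *Under (b) and (c), for each $r\ge1$ there is $s_0>0$ such that $\limsup_n\mathbb Ee^{2s_0|\ln Y_n(r)|}<\infty$.*

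*Proof.* Let $V$ be the volume of the unit ball. The upper tail is controlled by $\mathbb EY_n(r)\le Vr^d$. For the lower tail, let $|h|\le\delta\le1$. By (c),
$$\mathbb P\big(Z_n(h)<\tfrac14\big)\le4\,\mathbb E\big(\sqrt{Z_n(h)}-1\big)^2\le4C^2\delta^{2\gamma}.$$
If $Y_n(r)<V\delta^d/8$, then $Z_n<1/4$ on at least half of the ball of radius $\delta$. By Fubini and Markov's inequality, this has probability at most $8C^2\delta^{2\gamma}$. Taking $\delta=e^{-t/d}$ gives
$$\mathbb P\big(\ln Y_n(r)<\ln(V/8)-t\big)\le8C^2e^{-2\gamma t/d}\qquad(t\ge0).\qquad∎$$

**Lemma 9.** *Under (b) and (d), $Y_n(r)-G_r(S_n)\to0$ in probability, where $S_n$ is given by Theorem 3.*

*Proof.* Fix $B>0$. By Theorem 3 and (4), for each $h$,
$$\mathbb E\Big[\mathbf 1\{|S_n|\le B\}\,\big|Z_n(h)-e^{h^\top S_n-|h|^2/2}\big|\Big]\to0 .$$
This expectation is at most $1+e^{B^2/2}$, so its integral over $|h|\le r$ also tends to zero. Let $B\to\infty$ and use tightness of $S_n$. ∎

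**Lemma 10.** *Under (e) and (f), $\mathbb E\sqrt{T_n(r)}\le C'/r$ for all large $r$, with $C'$ independent of $n$ and $r$.*

*Proof.* Let $Q$ be a unit lattice cube at distance $R\ge1$ from the origin, and divide it into $k^d$ equal subcubes. In each subcube $Q_j$ that meets $\mathcal H_n$, choose $h_j\in Q_j\cap\mathcal H_n$. Subadditivity of the square root and Jensen's inequality give
$$\begin{aligned}\mathbb E\Big(\int_{Q\cap\mathcal H_n}Z_n\Big)^{1/2}&\le\sum_j\mathbb E\sqrt{Z_n(h_j)}+\Big(\sum_j\int_{Q_j\cap\mathcal H_n}\mathbb E|Z_n(h)-Z_n(h_j)|\,dh\Big)^{1/2}\\&\le k^dC_NR^{-N}+\big(2C(\sqrt d/k)^\gamma\big)^{1/2}.\end{aligned}$$
With $k=\lceil R^{2(d+1)/\gamma}\rceil$ and $N$ large enough, this is $O(R^{-d-1})$. Sum over the cubes that meet $\{|h|>r\}$. ∎

*Proof of Theorem 1.* By (a), (b) and (5), for each $r\ge1$,
$$\liminf_n\mathbb EX_n\ge\liminf_n\mathbb E\ln Y_n(r)-\frac d2\ln2\pi.\tag{6}$$
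Under (d), Lemmas 8 and 9 give $\mathbb E\ln Y_n(r)\to\mathbb E\ln G_r(S)$, where $S\sim\mathcal N(0,I)$. By symmetry $G_r(s)\ge G_1(0)>0$, and $G_r(s)\uparrow(2\pi)^{d/2}e^{|s|^2/2}$ as $r\to\infty$. Monotone convergence in (6) yields
$$\liminf_n\mathbb EX_n\ge\tfrac12\mathbb E|S|^2=\tfrac d2,$$
which is the first assertion.

Now assume (d′) instead. For $0<s<\min\{s_0,1\}$ there is a constant $C_r$, independent of $s$, such that
$$\begin{aligned}\mathbb E\ln Y_n(r)+C_rs&\overset{\text{(i)}}\ge\frac1s\ln\mathbb EY_n(r)^s\overset{\text{(ii)}}\ge\ln\int_{|h|\le r}\big(\mathbb EZ_n(h)^s\big)^{1/s}dh\\&=\ln\int_{|h|\le r}e^{-R_{1-s}(P^n_{\theta_\circ}\Vert P^n_{\theta_h})}dh .\end{aligned}$$
Here (i) follows from Lemma 8 and $e^x\le1+x+x^2e^{|x|}$. Step (ii) is Minkowski's integral inequality, which is reversed for $s<1$. Apply Fatou's lemma and (d′), then let $s\to0$ and finally $r\to\infty$. By (6), $\liminf_n\mathbb EX_n\ge0$. ∎

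*Proof of Theorem 2.* Fix a large $r$. For large $n$, the right side of (5) lies between $\frac12Y_n(1)$ and a constant multiple of $Y_n(r)+T_n(r)$. Lemmas 8 and 10 show, without using (d), that
$$\limsup_n\mathbb Ee^{s|X_n|}<\infty\quad\text{for some }s>0.\tag{7}$$
By (a) and Lemma 9, the part of (5) with $|h|\le r$ equals $G_r(S_n)+o_P(1)$. Let $r\to\infty$, using Lemma 10 and tightness of $S_n$. This gives $e^{X_n}=e^{|S_n|^2/2}+o_P(1)$, and hence $X_n=\frac12|S_n|^2+o_P(1)$. By (7), $\mathbb EX_n\to d/2$.

For the second assertion, redefine $S_n$ to be zero on the event $|X_n-\frac12|S_n|^2|>1$, whose probability tends to zero. Then $\frac12|S_n|^2\le|X_n|+1$, so (7) upgrades the convergence to $L^1$. ∎

These proofs apply unchanged along subsequences. They also apply when the true parameter, and with it the centre of the local coordinates, is a sequence converging to a point where $w$ is continuous and positive. We use both observations below.

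## 7 Proof of Theorems 4 and 5

In a regular class, the bound on $J_n$ gives
$$H_n(\theta,\theta')\le C\sqrt n\,|\theta-\theta'|\tag{8}$$
on compact sets. For nearby points this follows by integrating along a segment, and for the others from $H_n\le\sqrt2$. By Cauchy–Schwarz, $A_n$ is $C\sqrt n$-Lipschitz in each argument.

For a prior as in Theorem 4, take $\Gamma_n=nJ_n(\theta)$. Every hypothesis of Theorem 2 except possibly (d) then holds uniformly for $\theta$ in compact subsets of $U$. Applying (7) along convergent sequences shows that $\Delta_n$ is uniformly bounded on such sets for large $n$.

Let $v$ be a second prior, with mixture $M_v^n$ and mutual information $\mathcal I_n(v)=\int v(\theta)D(P^n_\theta\Vert M_v^n)\,d\theta$. For every $Q$,
$$\int v(\theta)D(P^n_\theta\Vert Q)\,d\theta=\mathcal I_n(v)+D(M_v^n\Vert Q).\tag{9}$$
Taking $Q=M^n$ and using data processing gives
$$\mathcal I_n(v)\ge\int v(\theta)D(P^n_\theta\Vert M^n)\,d\theta-D(v\Vert w).\tag{10}$$

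For necessity we use the entropic uncertainty principle, in the way Carlen [Car91] used it to refine the logarithmic Sobolev inequality. The shifted family and its Fourier spectrum below also appear in [LGMM24], where they are used to bound mutual information.

*Proof of Theorem 4.* Suppose $\rho_n\to0$ in measure for all $h,h'$. Every subsequence has a further subsequence along which, at almost every $\theta\in U$, condition (d) holds for all rational $h,h'$. By (8) it then holds for all $h,h'$. Theorem 2 gives $\Delta_n\to0$ almost everywhere along this subsequence. Since $U$ is bounded, $\Delta_n\to0$ in measure.

Conversely, suppose $\Delta_n\to0$ in measure, and therefore in $L^1$ on compact subsets of $U$. Fix $h,h'$ and suppose that $\rho_n=\rho_n(\cdot\,;h,h')$ does not tend to zero in measure. Since $0\le\rho_n\le1$, there are a compact $K\subset U$ and $\eta>0$ with $\int_K\rho_n\ge\eta$ along a subsequence. We work along this subsequence.

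**Localisation.** Fix a smooth $\chi\ge0$ supported in the unit ball, with $\int\chi^2=1$. Put $v_{n,a}(\theta)=n^{d/4}\chi(n^{1/4}(\theta-a))^2$, and let $K_1\subset U$ be a compact neighbourhood of $K$. By Fubini, for large $n$,
$$\int_{K_1}\Big(\int v_{n,a}\rho_n\Big)da\ge\eta,\qquad\text{while}\qquad\int_{K_1}\Big(\int v_{n,a}|\Delta_n|\Big)da\to0 .$$
The first inner integral is at most one, so it is at least $\eta'=\eta/(2\operatorname{vol}K_1)$ on a set of measure at least $\eta/2$. We can therefore choose $a_n\in K_1$ such that $v_n=v_{n,a_n}$ satisfies
$$\int v_n\rho_n\ge\eta',\qquad\int v_n|\Delta_n|\to0.\tag{11}$$

Draw the parameter from $v_n$ and write it as $\theta_y=a_n+\delta_n(a_n)y$. Let $\chi_n^2$ be the density of $y$, with $\chi_n\ge0$. Then $\|\nabla\chi_n\|_2^2=O(n^{-1/2})$. The joint density of $(y,\omega_{1:n})$ is $\Psi_n^2$, where
$$\Psi_n(y,\omega)=\chi_n(y)\sqrt{p^n_{\theta_y}(\omega)}.$$
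The conditional entropy of the parameter is $\operatorname{Ent}(v_n)-\mathcal I_n(v_n)$. By (10) it is at most
$$-\int v_n\Delta_n-\frac12\int v_n\ln\det\frac{nJ_n}{2\pi e}.$$
Changing variables, and using (11) and equicontinuity of $J_n$, we obtain
$$\operatorname{Ent}(y\mid\omega_{1:n})\le\frac d2\ln2\pi e+o(1).\tag{12}$$

**The Fourier spectrum.** Let $\widehat\Psi_n$ be the unitary Fourier transform in $y$, and define the probability density $\mu_n(\xi)=\int|\widehat\Psi_n(\xi,\omega)|^2d\nu^n(\omega)$. By Plancherel,
$$\int|\xi|^2\mu_n(\xi)\,d\xi=\|\nabla\chi_n\|_2^2+\frac14\int v_n(\theta)\operatorname{tr}\big(J_n(a_n)^{-1}J_n(\theta)\big)d\theta\to\frac d4 .$$
There is no cross term because $\sqrt{p^n_\theta}$ has constant $L^2$ norm.

For almost every $\omega$, Lemma 12 applies to the square root of the posterior density of $y$. Averaging over $\omega$, and using concavity of entropy and (12), gives
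$$\operatorname{Ent}(\mu_n)\ge d\ln\pi e-\operatorname{Ent}(y\mid\omega_{1:n})\ge\frac d2\ln\frac{\pi e}2-o(1).$$
Consequently
$$0\le D\big(\mu_n\Vert\mathcal N(0,I/4)\big)=-\operatorname{Ent}(\mu_n)+\frac d2\ln\frac\pi2+2\int|\xi|^2\mu_n\le o(1).$$
By Plancherel and Pinsker's inequality, for all $t,t'\in\mathbb R^d$,
$$\iint\Psi_n(y+t,\omega)\Psi_n(y+t',\omega)\,dy\,d\nu^n=\int e^{i\xi^\top(t-t')}\mu_n(\xi)\,d\xi\to e^{-|t-t'|^2/8}.$$

**Removing the average.** We have shown that the densities $q_{n,t}(y,\omega)=\Psi_n(y+t,\omega)^2$ satisfy the hypothesis of Lemma 7. Apply that lemma and integrate out $\omega$ to get
$$\int\Big|\chi_n(y+h)\chi_n(y+h')A_n(\theta_{y+h},\theta_{y+h'})-e^{-|h-h'|^2/8}\chi_n\big(y+\tfrac{h+h'}2\big)^2\Big|\,dy\to0 .$$
Since $\|\chi_n(\cdot+t)-\chi_n\|_2\le|t|\,\|\nabla\chi_n\|_2\to0$, it follows that
$$\int\chi_n(y)^2\,\Big|A_n(\theta_{y+h},\theta_{y+h'})-e^{-|h-h'|^2/8}\Big|\,dy\to0 .$$
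On the support of $v_n$, equicontinuity gives $\|\delta_n(\theta)-\delta_n(a_n)\|=o(n^{-1/2})$ uniformly. By (8), the last integral therefore differs from $\int v_n\rho_n$ by $o(1)$. This contradicts (11). ∎

*Proof of Theorem 5.* By Arzelà–Ascoli, it suffices to consider subsequences along which $J_n\to J$ uniformly on a compact neighbourhood $K_1\subset\Theta$ of $K$. Write $c(E)=\int_E\sqrt{\det J}$. For an open $U$ with $K\subset U\subset K_1$, take $w=\mathbf 1_U\sqrt{\det J}/c(U)$. Theorem 2, applied along convergent sequences in $K$, gives
$$D(P^n_\theta\Vert M^n)=\frac d2\ln\frac n{2\pi e}+\ln c(U)+o(1)$$
uniformly on $K$. Shrinking $U$ to $K$ proves the upper bound.

For the lower bound, let $v$ be $w$ conditioned on $K$, so that $D(v\Vert w)=\ln(c(U)/c(K))$. By (9) and (10), every $Q$ satisfies
$$\sup_{\theta\in K}D(P^n_\theta\Vert Q)\ge\mathcal I_n(v)\ge\frac d2\ln\frac n{2\pi e}+\ln c(K)+o(1).\qquad∎$$

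## 8 Weakening the assumptions

The functions $f_n$ used in [LH14] do not determine the constant term. In the next two examples $d=1$, $\theta_\circ=0$, the prior is standard normal and $f_n(\theta)=\theta^2/2$ exactly. All the assumptions of [LH14] hold, and $L_n=\frac12\ln n$. Taking products gives examples in every dimension.

**The constant $2\pi$ can be attained.** Let $\varepsilon_t=4^{-t}$, and let $a_t$ be the odd increasing analytic function defined by $4\varepsilon_t\sinh^2(a_t(\theta)/2)=e^{\theta^2/2}-1$. Take independent symbols in $\{-1,0,1\}$ with
$$P_\theta(\omega_t=0)=(1-2\varepsilon_t)e^{-\theta^2/2},\qquad P_\theta(\omega_t=\pm1)=\varepsilon_te^{\pm a_t(\theta)-\theta^2/2}.$$
These probabilities are positive and analytic, and they sum to one. Symmetry under $P_0$ gives $f_n(\theta)=\theta^2/2$.

Under $P_0$ the set $T=\{t:\omega_t\ne0\}$ is almost surely finite. The likelihood ratio of a non-zero symbol is at most $4^t$ and tends to one as $\theta\to0$. Dominated convergence in (5) gives $X_n\to0$ almost surely. With $N=|T\cap[1,n]|$ we also have
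$$e^{X_n}\le\sqrt{\frac n{n-N+1}}\prod_{t\in T}4^t\le\sqrt{1+|T|}\prod_{t\in T}4^t .$$
The logarithm of the right side is integrable, so Fatou's lemma gives $\limsup_n\mathbb EX_n\le0$. Together with the last assertion of Theorem 1, this shows that $D_n-L_n\to0$.

**The redundancy can be smaller than (1).** Fix $a\in[0,1)$ and draw $V$ once, equal to $1\pm a$ with equal probability. Let $\omega_t=(V,\theta+V^{-1/2}\xi_t)$, with $\xi_t$ independent standard normal variables. Again $f_n(\theta)=\theta^2/2$, and a Gaussian calculation gives
$$D_n=\frac12\mathbb E\Big[\ln(1+nV)-\frac{nV}{1+nV}\Big]=L_n-\frac12+\frac14\ln(1-a^2)+o(1).$$
This class is regular, and its local affinity is $\mathbb Ee^{-V(h-h')^2/8}$. For $a>0$ it satisfies every hypothesis of Theorem 2 except (d), and the conclusion fails.

**The whole space is needed in Theorem 3.** For any $r>0$, the Poisson distributions with means $(r+h)^2/4$, $h\ge-r$, have affinities exactly $e^{-(h-h')^2/8}$. Their log likelihood ratios are not Gaussian. So the equivalence fails if $h$ is restricted to a bounded interval, or even to a half-line.

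## 9 Conclusion

We have replaced the upper bound of [LH14] by the exact Clarke–Barron formula for dependent and non-stationary sources, and obtained the corresponding $L^1$ expansion and minimax redundancy. The essential hypothesis is that the Bhattacharyya distance is asymptotically quadratic on the local scale. This is equivalent to local asymptotic normality, and for regular classes it holds in measure exactly when the formula does. Our proofs give no rate of convergence. We also leave open whether Theorem 3 holds with a single Rényi order in $(0,1)$ other than $1/2$.

## A Technical Results

The first lemma is the complex-analytic form of Hardy's theorem. We include the standard proof.

**Lemma 11** ([Har33]). *Let $F$ be entire, with $|F(z)|\le e^{(\operatorname{Im}z)^2/2}$ on $\mathbb C$ and $|F(t)|\le e^{-t^2/2}$ on $\mathbb R$. Then $F(z)=F(0)e^{-z^2/2}$.*

*Proof.* Let $G(z)=F(z)e^{z^2/2}$ and $z=x+iy$. Then $|G(z)|\le e^{x^2/2}$ everywhere, and $|G|\le1$ on the real axis. For $\delta>0$,
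$$\big|G(z)e^{i\delta z^2}\big|\le e^{x(x/2-2\delta y)}.$$
In the first quadrant this is at most one wherever $y\ge x/(4\delta)$. The remaining sector has opening less than $\pi/2$. On it the function has order at most two and is bounded by one on both edges, so the Phragmén–Lindelöf principle bounds it by one throughout.

Letting $\delta\to0$ gives $|G|\le1$ in the first quadrant. The same argument applied to $G(-z)$ and $\overline{G(\pm\bar z)}$ covers the other quadrants. By Liouville's theorem, $G$ is constant. ∎

**Lemma 12** ([Bec75, BBM75]). *Let $f\in L^2(\mathbb R^d)$ have norm one, and let $\hat f(\xi)=(2\pi)^{-d/2}\int e^{-i\xi^\top y}f(y)\,dy$. If $|f|^2$ and $|\hat f|^2$ have finite second moments, then*
$$\operatorname{Ent}(|f|^2)+\operatorname{Ent}(|\hat f|^2)\ge d\ln\pi e .$$
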